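\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Percolation Thresholds for Exact Recovery of Two Communities\\ from Event Streams on General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block point process models attach an event stream to each pair in a known edge list. We ask how long these streams must be observed before every community label can be recovered, when the edge list is a general connected graph. We treat two communities, with one known law for streams within a community and another for streams between communities. Let $I$ be the Bhattacharyya distance between these laws and $\kappa$ the size of a minimum cut. Let $\tau$ be the mean time at which the graph becomes connected if its edges appear at independent unit exponential times, and suppose that $\kappa\tau\to\infty$. We show that maximum likelihood recovers all labels when $I\ge(1+\epsilon)\tau$. For uniformly random labels, and under a variance condition on the log likelihood ratio, no estimator does so when $I\le(1-\epsilon)\tau$ and $\kappa$ is at least of order $\log n$. For every $\kappa$, this converse holds with the Chernoff information in place of $I$. The threshold is therefore also sharp at bounded degree whenever the two quantities agree. Finally, we give an online procedure, running in polynomial time, which succeeds when $I\ge(2+\epsilon)\tau$. None of these results requires expansion, regularity or randomness of the edge list.
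\end{abstract}

\section{Introduction}

Many networks are recorded as time stamped interactions, and block point process models use these times to infer latent communities \citep{matias,chip}. \citet{fang} developed online inference for such models on a known edge list $A$. Their guarantees assume a good initial value, degrees that grow polynomially with the number of nodes $n$, and a loss of likelihood proportional to the degree for each mislabelled node. They leave networks of bounded degree for future work. This raises a basic question. Given the edge list that we actually have, how long must it be observed before all labels can be found?

To see what an answer must account for, arrange $q$ cliques of equal size in a ring, with $q\to\infty$ and $q\le\sqrt n$. Join neighbouring cliques by $n^{1/4}$ edges. Let $I$ be the information carried by one stream, which for Poisson streams of constant rate is proportional to the observation time. There are two natural ways to guess how large $I$ must be.
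\begin{itemize}
\item We could test each node with all other labels known. This gives the sharp threshold in the stochastic block model. Here it suggests that $I$ of order $n^{-1/2}\log n$ is enough.
\item We could look at the minimum cut, which has $2n^{1/4}$ edges for every $q$. This places the threshold somewhere between orders $n^{-1/4}$ and $n^{-1/4}\log n$.
\end{itemize}
The threshold is in fact $I=n^{-1/4}\log q$. To first order, this is also the time at which the ring becomes connected if its edges appear at independent unit exponential times.

We show that this agreement is a general law. We consider two symmetric communities with known stream laws. Write $\tau$ for the mean connection time of $A$ and $\kappa$ for the size of its minimum cut, and assume $\kappa\tau\to\infty$. Then exact recovery is possible above $I=\tau$. Under a variance condition it is impossible below $I=\tau$, provided that $\kappa\ge c\log n$ or that $I$ agrees asymptotically with the Chernoff information. Trees show that a proviso of this kind is necessary. We also give an online procedure which runs in polynomial time and succeeds above $I=2\tau$. We do not know whether this factor of two can be removed.

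As far as we know, sharp thresholds were previously available only for particular families of graphs. For general graphs the known upper and lower bounds could differ by a logarithmic factor, and efficient methods were known to come within a constant factor only under expansion or special geometry.

Section~\ref{s:back} sets out the model and reviews earlier work. Section~\ref{s:alg} describes the online procedure and Section~\ref{s:theory} states the main results. Section~\ref{s:ex} gives examples and Section~\ref{s:disc} discusses what remains open. All proofs are in the appendices.

\section{Background}\label{s:back}

\subsection{Network Point Processes}

The edge list $A$ is a fixed set of ordered pairs of distinct nodes in $[n]$. Ignoring directions, we regard it as a graph with at most two edges between any two nodes, and we assume that it is connected. Node $i$ has a label $z_i\in\{-1,1\}$, and for $e=(i,j)$ we write $z_e=z_iz_j$. Given the labels, the streams $N_e$, $e\in A$, are independent. Stream $N_e$ has conditional intensity $\lambda_+$ if $z_e=1$ and $\lambda_-$ if $z_e=-1$. The main examples are the following.
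\begin{itemize}
\item \textbf{Block Poisson model.} The intensities $\lambda_\pm(t)$ are deterministic and may vary in time.
\item \textbf{Block Hawkes model.} The intensities are $\lambda_\pm(t)=\mu_\pm+b_\pm\int_{[0,t)}f(t-s)\,dN_e(s)$.
\end{itemize}
The labels are identified only up to a global sign, so \emph{exact recovery} means returning $z$ or $-z$.

Let $P_+$ and $P_-$ be the two laws of a stream on $[0,T]$, and put $\ell=\log(dP_+/dP_-)$. We write $\ell_e(t)$ for this statistic computed from $N_e$ on $[0,t]$, so that
\begin{equation}\label{e:llr}
\ell_e(t)=\int_0^t\log\frac{\lambda_+(s)}{\lambda_-(s)}\,dN_e(s)-\int_0^t\{\lambda_+(s)-\lambda_-(s)\}\,ds .
\end{equation}
Up to a constant, the log likelihood of a labelling $z'$ is $\frac12\sum_{e\in A}z'_e\ell_e(t)$. Define
\[
\psi(s)=\log\int (dP_+)^s(dP_-)^{1-s},\qquad I=-\psi(1/2),\qquad I^*=-\min_{0\le s\le1}\psi(s).
\]
Here $I$ is the Bhattacharyya distance and $I^*$ is the Chernoff information. Convexity of $\psi$ gives $I\le I^*\le2I$. In the Poisson model, $I=\frac12\int_0^T(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2dt$.

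\subsection{Connection Times}

A \emph{cut} is the set of edges between a nonempty proper set of nodes and its complement. Let $\kappa$ be the smallest size of a cut. Give every edge an independent Poisson clock of rate one. An edge is \emph{open} at time $u$ if its clock has rung, and a set of edges is \emph{closed} if none of its members is open. These clocks are an auxiliary construction, unrelated to the observed events. We define
\[
\tau=\E\inf\{u:\text{the open edges connect }[n]\}.
\]
This quantity depends only on $A$ and is easily simulated. When there are $j\ge2$ components, at least $j\kappa/2$ edges join different components. Also, some edge of a minimum cut must open. Hence
\begin{equation}\label{e:basic}
\frac1\kappa\le\tau\le\sum_{j=2}^n\frac2{j\kappa}\le\frac{2\log n}{\kappa}.
\end{equation}

\subsection{Exact Recovery on a Given Graph}

When all pairs are observed, the threshold for binary edges is due to \citet{abh} and \citet{mns}. See \citet{adl} for general and temporal interactions and \citet{arts} for degree corrected Poisson counts. Sharp thresholds are also known for Erd\H{o}s--R\'enyi edge lists \citep{abbs,hwx}, for rings, lines and grids with long range edges \citep{ckst}, and for geometric graphs \citep{abs,gnw}.

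For general graphs, \citet{abbs} give sufficient conditions in terms of the Cheeger constant, and analyse a semidefinite relaxation through the spectral gap; see also \citet{bello}. The closest work to ours is \citet{csg}. Using the minimum cut and the number of small cuts, they locate the threshold up to a logarithmic factor, and up to a constant for suitably homogeneous graphs. Their estimator is maximum likelihood.

Percolation has been used to prove impossibility by \citet{aba} and \citet{pw}. Their bounds open each edge with a probability given by a $\chi^2$ information. For weak Gaussian observations this probability is about $2I$, so such a comparison reaches only half of the threshold found here.

\section{An Online Recovery Procedure for Event Streams}\label{s:alg}

Maximising the likelihood is a signed maximum cut problem. Its semidefinite relaxation can fail at the bottlenecks of a graph. We therefore apply the relaxation only to a densest part of the graph, contract that part to one node, and repeat.

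Algorithm~\ref{a:sched} fixes the order of these merges before any events are seen. It maintains a partition of $[n]$ into \emph{clusters}. For a set $S$ of clusters, let $E(S)$ consist of the edges of $A$ that join two different clusters of $S$. For $e\in E(S)$, let $v_e\in\mathbb R^S$ be the difference of the indicator vectors of its two clusters. Given positive weights $\alpha_e$, the Laplacian and the effective resistances are
\[
L=\sum_{e\in E(S)}\alpha_ev_ev_e^\top,\qquad R_e=v_e^\top L^{+}v_e ,
\]
where $L^+$ is the pseudoinverse. The inner loop makes the leverage $\alpha_eR_e$ of every edge small. It is the spanning tree scaling of \citet{agmos}, and is closely related to the transform of \citet{forster}.

\begin{algorithm}[ht]
\caption{Merging Schedule}\label{a:sched}
\begin{algorithmic}[1]
\STATE Input: edge list $A$, tolerance $\delta\in(0,1]$. Start with $n$ singleton clusters.
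\WHILE{there is more than one cluster}
\STATE Find a set $S$ of at least two clusters that maximises $\gamma=|E(S)|/(|S|-1)$.
\STATE Set $\alpha_e=1$ for $e\in E(S)$.
\STATE While some $e\in E(S)$ has $\alpha_eR_e>(1+\delta)/\gamma$, divide that $\alpha_e$ by $1+\delta/2$ and recompute the resistances.
\STATE Record the stage $(S,\alpha,R)$ and merge the clusters of $S$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Online Recovery}\label{a:online}
\begin{algorithmic}[1]
\STATE Update each $\ell_e(t)$ by \eqref{e:llr} as events arrive.
\STATE When labels are requested at time $t$, set $\hat z_i=1$ for all $i$.
\FOR{each recorded stage $(S,\alpha,R)$, in order}
\STATE Write $[i]$ for the cluster of $i$ at this stage. Over positive semidefinite $X\in\mathbb R^{S\times S}$ with unit diagonal, maximise
\[
\sum_{e=(i,j)\in E(S)}R_e^{-1}\,\hat z_i\hat z_j\,\ell_e(t)\,X_{[i][j]}
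\]
to additive accuracy $\frac12\min_e\alpha_e$.
\STATE Choose $\sigma\in\{-1,1\}^S$ so that $\sigma_{[i]}\sigma_{[j]}X_{[i][j]}\ge0$ along a spanning tree of $(S,E(S))$.
\STATE Multiply $\hat z_i$ by $\sigma_{[i]}$ for every $i$ with $[i]\in S$.
\ENDFOR
\STATE Output $\hat z$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{a:online} reads each event once. Besides the schedule, it stores one running total per edge and whatever is needed to evaluate the intensities. Appendix~\ref{app:alg} shows that the schedule, and each request for labels, take time polynomial in $n$ and $1/\delta$.

\section{Threshold Analysis}\label{s:theory}

In asymptotic statements, the edge list, the horizon $T$ and the intensities may all depend on $n$. We use the following conditions.
\begin{itemize}
\item[C1] [\textbf{Likelihood}] The two stream laws are known and are mutually absolutely continuous on every bounded interval.
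\item[C2] [\textbf{Growth}] $\kappa\tau\to\infty$.
\item[C3] [\textbf{Variance}] There is a constant $M$, not depending on $n$, such that $\psi''(s)\le MI$ for $0<s<1$.
\end{itemize}
Condition C2 is needed for recovery at the scale $I\asymp\tau$. Indeed, any test between two labellings that differ across a minimum cut has average error at least $\frac14e^{-2\kappa I}$, by Le Cam's inequality. Condition C3 is used only for the converse. Appendix~\ref{app:cond} verifies it for Poisson streams with a bounded intensity ratio. It also verifies it for subcritical Hawkes streams with distinct baselines and a bounded expected number of events per edge.

\paragraph{Community Recovery.}
Our first result shows that maximum likelihood is correct once $I$ exceeds $\tau$, and remains correct afterwards.

\begin{theorem}\label{t:ml}
Assume C1. Let $0<\epsilon\le1$ and $\epsilon^2\kappa\tau\ge12$, and suppose that $I\ge(1+\epsilon)\tau$. For every $z$, with probability at least $1-2e^{-\epsilon^2\kappa\tau/4}$, the labellings $\pm z$ are the only maximisers of the likelihood at all times $t\ge T$.
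\end{theorem}

\paragraph{Impossibility.}
Our main result is the converse.

\begin{theorem}\label{t:conv}
Assume C1--C3, let $z$ be uniform on $\{-1,1\}^n$, and fix $0<\epsilon<1$. The probability of exact recovery from the events in $[0,T]$ tends to zero, for every estimator, in each of the following cases:
\begin{itemize}
\item[(a)] $I^*\le(1-\epsilon)\tau$;
\item[(b)] $I\le(1-\epsilon)\tau$ and $\kappa\ge c\log n$ for a constant $c>0$;
\item[(c)] $I\le(1-\epsilon)\tau$, the streams are Poisson, and $\kappa^2\tau/\log n\to\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c:sharp}
Assume C1--C3 and uniform labels. Suppose that $\kappa\ge c\log n$, or that $I^*/I\to1$, or that the streams are Poisson and $\kappa^2\tau/\log n\to\infty$. Then the largest achievable probability of exact recovery tends to one if $\liminf I/\tau>1$, and to zero if $\limsup I/\tau<1$.
\end{corollary}

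Theorem~\ref{t:conv} covers sequential rules as well: the probability that such a rule stops by time $T$ with the correct labels tends to zero.

The difficulty in the converse is that the cuts responsible for errors need not isolate single nodes, and they may overlap in complicated ways. We let the percolation process select them. Small cuts form a class of small VC dimension, and this forces two independently selected closed cuts to have a small overlap, in the exponential sense needed for a second moment argument.

\paragraph{Efficient Recovery.}
The procedure of Section~\ref{s:alg} needs about twice the information required in Theorem~\ref{t:ml}.

\begin{theorem}\label{t:alg}
Assume C1. Let $0<\delta\le1$ and $\delta^2\kappa\tau\ge12$, and suppose that $I\ge2(1+\delta)^3\tau$. For every $z$, with probability at least $1-(4/\delta)e^{-\delta^2\kappa\tau/4}$, Algorithm~\ref{a:online} returns $z$ or $-z$ at all times $t\ge T$.
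\end{theorem}

\section{Examples}\label{s:ex}

Under C2 the connection time is concentrated at $\tau$, by Lemma~\ref{l:conc}. Known connectivity thresholds therefore determine $\tau$. Table~\ref{tab} lists some values, with one stream for each adjacent pair. The hypercube entry comes from its connectivity threshold at edge probability $1/2$ \citep{es}.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Edge list & $\kappa$ & $\tau$, to first order\\
\midrule
Complete graph & $n-1$ & $(\log n)/n$\\
Hypercube & $\log_2n$ & $\log2$\\
Ring of $q$ cliques from Section 1 & $2n^{1/4}$ & $n^{-1/4}\log q$\\
Cycle & $2$ & $\log n$\\
Any tree & $1$ & $\log n$\\
\bottomrule
\end{tabular}
\caption{Minimum cuts and connection times.}\label{tab}
\end{table}

\paragraph{Constant rates.}
Consider Poisson streams with rates $a>b$ and $a/b$ bounded. On any edge list satisfying C2 and $\kappa^2\tau/\log n\to\infty$, which includes the first three rows of the table, the critical observation time is
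\[
T=\frac{2\tau}{(\sqrt a-\sqrt b)^2}.
\]

\paragraph{Bounded degree.}
The condition $I^*/I\to1$ holds in two important Poisson settings. The first is weak contrast, where $\lambda_+/\lambda_-\to1$ uniformly. The second is where a measure preserving rearrangement of time exchanges $\lambda_+$ and $\lambda_-$. For example, ties within a community might be busiest by day and the other ties equally busy by night. Total counts then carry no information. In both settings, with a bounded intensity ratio, the threshold $I=\tau$ is sharp on every edge list satisfying C2.

\paragraph{Trees.}
On a tree, maximum likelihood estimates each $z_e$ by the sign of $\ell_e$, so its error probability is at most $ne^{-I^*}$. Together with Theorem~\ref{t:conv}(a), this shows that the threshold under C3 is $I^*=\tau$. Hence the condition on $\kappa$ in part (b) cannot simply be deleted. The remaining interval is often narrow. For constant rates with $a=10b$, the ratio $I^*/I$ is below $1.04$.

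\section{Discussion and Extensions}\label{s:disc}

Under the conditions of Corollary~\ref{c:sharp}, the edge list affects the recovery threshold only through its connection time, and the streams only through their Bhattacharyya distance. Several questions remain. The first is whether a polynomial time procedure can reach $I=(1+\epsilon)\tau$ on every edge list. The second is the exact threshold when the minimum cut is small and $I^*/I$ stays away from one. It would also be valuable to allow unknown intensities, more than two communities, and communities with different internal intensities, as in the general model of \citet{fang}. Our results do not cover these cases.

\appendix

\section{Algorithm Details}\label{app:alg}

Algorithm~\ref{a:sched} has at most $n-1$ stages. Each set $S$ can be found in polynomial time by network flows \citep{pq}. We now bound the length of the inner loop.

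By the choice of $S$, the vector with all entries $1/\gamma$ sums to $|S|-1$ over $E(S)$, and to at most $|S'|-1$ over $E(S')$ for every nonempty $S'\subset S$. These inequalities describe the spanning tree polytope \citep[Chapter 50]{sch}. So the vector is a convex combination of spanning trees $\mathcal T$ of $(S,E(S))$, and in particular this graph is connected. It follows that
\[
\Phi(\alpha)=\log\sum_{\mathcal T}\prod_{e\in\mathcal T}\alpha_e-\frac1\gamma\sum_{e\in E(S)}\log\alpha_e\ \ge\ 0 .
\]
Initially $\Phi\le|A|$. By Kirchhoff's theorem, the trees containing $e$ contribute a fraction $\alpha_eR_e$ of the sum over $\mathcal T$. An update multiplies $\alpha_e$ by $1-\eta$, where $\eta=\delta/(2+\delta)\ge\delta/3$. It therefore changes $\Phi$ by
\[
\log(1-\eta\alpha_eR_e)+\frac1\gamma\log\frac1{1-\eta}
\le\frac\eta\gamma\Big\{\frac1{1-\eta}-(1+\delta)\Big\}
=-\frac{\eta\delta}{2\gamma}\le-\frac{\delta^2}{6|A|}.
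\]
There are thus at most $6|A|^2/\delta^2$ updates. This also bounds $\log(1/\min_e\alpha_e)$ by a polynomial. Given the statistics $\ell_e(t)$, the programs in Algorithm~\ref{a:online} can therefore be solved to the stated accuracy in polynomial time.

\section{Technical Conditions}\label{app:cond}

Let $P_s$ be the probability measure proportional to $(dP_+)^s(dP_-)^{1-s}$. Then $\psi'(s)$ and $\psi''(s)$ are the mean and variance of $\ell$ under $P_s$.

\paragraph{Poisson streams.}
Here $\psi(s)=\int_0^T\{\lambda_+^s\lambda_-^{1-s}-s\lambda_+-(1-s)\lambda_-\}dt$, so
\[
\psi''(s)=\int_0^T\lambda_+^s\lambda_-^{1-s}\log^2(\lambda_+/\lambda_-)\,dt .
\]
We have $\log^2(\lambda_+/\lambda_-)\le4(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2/\min(\lambda_+,\lambda_-)$. If $\lambda_+/\lambda_-$ lies in $[1/c,c]$, then C3 holds with $M=8c$. If the ratio tends to one uniformly, then $\psi''=(8+o(1))I$ uniformly, and so $I^*/I\to1$. If a rearrangement of time exchanges the intensities, then $\psi(s)=\psi(1-s)$ and $I^*=I$.

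\paragraph{Hawkes streams.}
Let $f$ be a probability density, and fix $b_\pm\in(0,1)$. Take baselines $\omega\mu_\pm$, where $\mu_+\ne\mu_-$ are fixed and positive, and $\omega T$ is bounded. The ratio $\lambda_+/\lambda_-$ is bounded above and below, so \eqref{e:llr} gives $|\ell|=O(N(T)+\omega T)$. The count $N(T)$ is dominated by the total size of a Poisson$(\omega\mu_\pm T)$ number of subcritical branching trees with Poisson offspring. Hence $\E_\pm\ell^2=O(\omega T)$.

The empty path has probability $e^{-\omega\mu_\pm T}$. This gives $I\le\omega T(\mu_++\mu_-)/2$. Data processing to the indicator of the empty path gives
\[
I\ge\tfrac12\Big(\sqrt{1-e^{-\omega\mu_+T}}-\sqrt{1-e^{-\omega\mu_-T}}\Big)^2\ge c\,\omega T
\]
for a constant $c>0$. Finally $P_s\le e^{2I}(P_++P_-)$, so $\psi''(s)\le e^{2I}(\E_+\ell^2+\E_-\ell^2)=O(I)$.

\section{Useful Lemmas}

The lemmas of this section, and \eqref{e:basic}, hold for every connected multigraph without loops. For numbers $y_e$ and a set of edges $F$, we write $y(F)=\sum_{e\in F}y_e$.

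Let $K(u)$ be the number of components formed by the open edges at time $u$, and let $U_j=\inf\{u:K(u)\le j\}$. Sharp connectivity thresholds in highly connected graphs go back to \citet{margulis}. We need a bound that improves with $j$, and obtain it from an exponential form of the martingale argument of \citet{aldous}.

\begin{lemma}\label{l:conc}
For $0<\epsilon\le1$ and $j\ge1$,
\[
\PP\{U_j>(1+\epsilon)\tau\}\le e^{-\epsilon^2(j+1)\kappa\tau/8},\qquad
\PP\{U_1\le(1-\epsilon)\tau\}\le e^{-\epsilon^2\kappa\tau/2}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(O)$ be the expected time to reach at most $j$ components when the edges in $O$ are initially open. Then $\varphi(\emptyset)\le\tau$, with equality if $j=1$. Put $\Delta_e(O)=\varphi(O)-\varphi(O\cup\{e\})$ and $\bar\Delta=2/\{(j+1)\kappa\}$.

Run the processes from $O$ and from $O\cup\{e\}$ with the same clocks. When the second first has at most $j$ components, the first has at most $j+1$. If it has exactly $j+1$, its next merge takes mean time at most $\bar\Delta$. Therefore $0\le\Delta_e(O)\le\bar\Delta$. If $O$ has more than $j$ components, conditioning on the first ring gives $\sum_e\Delta_e(O)=1$. By convexity, for every real $\theta$,
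\[
\sum_e\big(e^{\theta\Delta_e(O)/\bar\Delta}-1\big)\le(e^\theta-1)/\bar\Delta .
\]
With $O_u$ the open set at time $u$, it follows that
\[
\exp\Big(\big[\theta\{\varphi(\emptyset)-\varphi(O_u)\}-(e^\theta-1)\min(u,U_j)\big]/\bar\Delta\Big)
\]
is a supermartingale. Letting $u\to\infty$, Fatou's lemma gives
\[
\E\exp\{(1-e^\theta)U_j/\bar\Delta\}\le\exp\{-\theta\varphi(\emptyset)/\bar\Delta\}.
\]
For the first claim, take $\theta=-\log(1+\epsilon)$. Markov's inequality gives the bound $\exp[-\{\epsilon-\log(1+\epsilon)\}\tau/\bar\Delta]$, and $\epsilon-\log(1+\epsilon)\ge\epsilon^2/4$. The second claim is trivial for $\epsilon=1$. Otherwise take $j=1$ and $\theta=-\log(1-\epsilon)$. This gives $\exp[\{\epsilon+\log(1-\epsilon)\}\kappa\tau]\le e^{-\epsilon^2\kappa\tau/2}$.
\end{proof}

\begin{lemma}\label{l:Z}
Let $Z(u)=\sum_Ce^{-u|C|}$, the sum being over all cuts. If $0<\epsilon\le1$ and $\epsilon^2\kappa\tau\ge12$, then $Z((1+\epsilon)\tau)\le2e^{-\epsilon^2\kappa\tau/4}<1/2$.
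\end{lemma}

\begin{proof}
The sum $Z(u)$ is the expected number of closed cuts at time $u$, and this number is $2^{K(u)-1}-1$. Hence $Z(u)=\sum_{j\ge1}2^{j-1}\PP(U_j>u)$. Put $p=e^{-\epsilon^2\kappa\tau/8}<1/4$. By Lemma~\ref{l:conc}, $Z((1+\epsilon)\tau)\le\sum_{j\ge1}2^{j-1}p^{j+1}\le2p^2$.
\end{proof}

The next proof uses the tree packing method of \citet{karger}. Related bounds, for sets of nodes separated by few edges, appear in \citet{kss}.

\begin{lemma}\label{l:vc}
For $r\ge\kappa$, the cuts with at most $r$ edges form a class of subsets of $A$ with VC dimension at most $28r/\kappa$.
\end{lemma}

\begin{proof}
Doubling each edge gives a $2\kappa$-edge-connected graph. By the theorem of Tutte and Nash-Williams, it has $\kappa$ edge-disjoint spanning trees \citep[Chapter 51]{sch}. Thus $A$ has $\kappa$ spanning trees that use each edge at most twice. A cut with at most $r$ edges meets at least half of these trees in at most $k=4r/\kappa$ edges.

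Suppose that a set $D$ of $d$ edges is shattered, and choose one cut for each of its subsets. Some tree $\mathcal T$ meets at least $2^{d-1}$ of the chosen cuts in at most $k$ edges. For a tree edge $f$, let $D_f$ consist of the edges of $D$ whose ends are separated in $\mathcal T-f$. An edge lies in a cut $C$ exactly when the tree path between its ends meets $C$ an odd number of times. Hence $C\cap D$ is the symmetric difference of the sets $D_f$ with $f\in C\cap\mathcal T$.

Consider the subtree spanned by the ends of the edges in $D$. Those ends and its branch points divide it into fewer than $4d$ paths. The set $D_f$ is constant along each path and empty outside the subtree. So, if $d\ge k$,
\[
2^{d-1}\le\sum_{i\le k}\binom{4d}{i}\le(4\mathrm ed/k)^k .
\]
Since $k\ge4$, the ratio $y=d/k$ satisfies $y-1/4\le\log_2(4\mathrm ey)$. This forces $y<7$.
\end{proof}

The following lemma is a Poisson version of the double sampling argument of \citet{vc}. It loses no constant factor in the exponent, which is essential for a sharp threshold.

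\begin{lemma}\label{l:trace}
Let $\mathcal G$ be a class of subsets of an edge set $C$, with VC dimension at most $d$. For $u>0$ and $0<\theta\le1$,
\[
\E\max\{e^{u|F|}:F\in\mathcal G\text{ is closed at time }u\}\le\theta^{-d}e^{2\theta u|C|},
\]
where an empty maximum is zero.
\end{lemma}

\begin{proof}
Let $J_e$ count the rings of $e$ in $[0,2u]$. Let $V$ be the maximum of $2^{J(F)}$ over those $F\in\mathcal G$ that are closed at time $u$. Given the clocks up to time $u$, a closed $F$ has $J(F)\sim\mathrm{Poisson}(u|F|)$, so $2^{J(F)}$ has conditional mean $e^{u|F|}$. The left side is therefore at most $\E V$.

Now condition on $(J_e)$ instead. Then $F$ is closed at time $u$ with probability $2^{-J(F)}$. Both this event and $J(F)$ depend on $F$ only through its intersection with $\{e\in C:J_e>0\}$. Thus $\E(V\mid J)$ is at most the number of distinct intersections. By the Sauer--Shelah lemma, this number is at most
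\[
\sum_{i\le d}\binom{J(C)}{i}\le\theta^{-d}(1+\theta)^{J(C)}.
\]
Taking expectations proves the claim.
\end{proof}

We also use four standard facts, in which $c_0$ is a universal constant.
\begin{itemize}
\item[F1] A class $\mathcal G$ of VC dimension at most $d$, where $d\ge1$, has an $\eta$-net of size at most $(2/\eta)^{c_0d}$ in $L^2$ of any probability measure, for $0<\eta<1$ \citep[Theorem 8.3.18]{ver}. Consequently, independent centred variables $y_e$ satisfy
\[
\E\max_{F\in\mathcal G}|y(F)|\le c_0\Big(d\sum_e\E y_e^2\Big)^{1/2}.
\]
This follows by symmetrising and applying Dudley's entropy integral conditionally on $y$, with the probability measure proportional to $y_e^2$.
\item[F2] A polynomial $g$ of degree two in independent uniform signs satisfies $\|g\|_p\le(p-1)\|g\|_2$ for $p\ge2$ \citep[Theorem 9.21]{od}.
\item[F3] Let $y_e$ be independent with $|y_e|\le B$. Put $\Xi=\max_{F\in\mathcal G}y(F)$, and let $V\ge\E\max_{F\in\mathcal G}\sum_{e\in F}y_e^2$. Then, by \citet[Theorem 1.4]{tal},
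\[
\PP(|\Xi-\E\Xi|\ge x)\le c_0\exp\Big\{-\frac{x}{c_0B}\log\Big(1+\frac{xB}{V}\Big)\Big\}.
\]
\item[F4] For a fixed symmetric matrix $H$ and a random symmetric matrix $X$, Lieb's concavity theorem gives $\E\tr\exp(H+X)\le\tr\exp(H+\log\E e^X)$ \citep[Corollary 3.3]{tropp}.
\end{itemize}

\section{Proofs of Theorem \ref{t:ml} and Theorem \ref{t:alg}}

Fix $z$ and put $Y_e(t)=z_e\ell_e(t)$. The processes $e^{-Y_e(t)}$ are independent likelihood ratio martingales. Their square roots are supermartingales, and $\E e^{-Y_e(T)/2}=e^{-I}$ for either value of $z_e$.

\paragraph{Proof of Theorem \ref{t:ml}.}
If $z'\ne\pm z$, the edges with $z'_e\ne z_e$ form a cut $C$. The log likelihood of $z$ exceeds that of $z'$ by $\sum_{e\in C}Y_e(t)$. The process
\[
\sum_C\exp\Big\{-\frac12\sum_{e\in C}Y_e(t)\Big\}
\]
is a nonnegative supermartingale with mean $Z(I)$ at time $T$. It is at least one whenever some $z'\ne\pm z$ is at least as likely as $z$. By the maximal inequality, this happens at some $t\ge T$ with probability at most $Z(I)$. Lemma~\ref{l:Z} completes the proof. \qed

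\paragraph{Proof of Theorem \ref{t:alg}.}
Put $u=(1+\delta)\tau$ and $\zeta=Z(u)$. By Lemma~\ref{l:Z}, $\zeta\le2e^{-\delta^2\kappa\tau/4}<1/2$. Consider a stage that starts with $m$ clusters. The stage depends only on $A$ and $\delta$.

\medskip\noindent\textbf{Step 1: the selected set is dense.}
Suppose that $x$ edges join different clusters, so that $\gamma\ge x/(m-1)$. If $m\ge3$, the boundaries of the clusters are $m$ distinct cuts with average size $2x/m$. Jensen's inequality gives $me^{-2ux/m}\le\zeta$. If $m=2$, then $\gamma=x$ and $e^{-2ux}\le\zeta^2\le\zeta/2$. In both cases,
\begin{equation}\label{e:dense}
e^{-2u\gamma}\le\zeta/m .
\end{equation}

\noindent\textbf{Step 2: a matrix bound.}
Work in the orthogonal complement of the constants in $\mathbb R^S$, where $L$ is invertible. The vectors $w_e=R_e^{-1/2}L^{-1/2}v_e$ have unit length, and $\sum_e\alpha_eR_ew_ew_e^\top=\mathrm{Id}$. The stopping rule of the inner loop gives $\sum_ew_ew_e^\top\succeq\frac{\gamma}{1+\delta}\mathrm{Id}$. Define
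\[
\Gamma(t)=\tr\exp\Big\{-\frac12\sum_{e\in E(S)}Y_e(t)w_ew_e^\top\Big\}.
\]
For a real random variable $y$, we have $\log\E\exp(yw_ew_e^\top)=(\log\E e^y)w_ew_e^\top$. Given the past, the increments of the $Y_e$ are independent, and each increment $y$ satisfies $\E e^{-y/2}\le1$. Applying F4 to one edge at a time shows that $\Gamma$ is a supermartingale. The same argument gives
\[
\E\Gamma(T)\le\tr\exp\Big(-I\sum_ew_ew_e^\top\Big)\le(|S|-1)e^{-I\gamma/(1+\delta)}\le(|S|-1)(\zeta/m)^{1+\delta},
\]
where the last step uses $I\ge2(1+\delta)^2u$ and \eqref{e:dense}.

The stage reduces the number of clusters from $m$ to $m-|S|+1$. Hence the sum of $(|S|-1)m^{-1-\delta}$ over all stages is at most $\sum_{j\ge2}j^{-1-\delta}\le1/\delta$. With probability at least $1-2\zeta/\delta$, we therefore have $\Gamma(t)<1/2$ for all stages and all $t\ge T$. On this event $\sum_eY_e(t)w_ew_e^\top\succeq\mathrm{Id}$, or equivalently
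\begin{equation}\label{e:psd}
\sum_{e\in E(S)}R_e^{-1}Y_e(t)v_ev_e^\top\succeq L .
\end{equation}

\noindent\textbf{Step 3: every merge is correct.}
Work on this event and fix $t\ge T$. We show by induction that $\hat z$ agrees with $z$ up to a sign on each cluster. This is true for singletons. Suppose that $\hat z_i=\sigma^*_{[i]}z_i$ at the start of a stage. Let $X$ be the computed solution, and put $X'_{kl}=\sigma^*_k\sigma^*_lX_{kl}$. The objective at $\sigma^*\sigma^{*\top}$ minus the objective at $X$ equals
\[
\frac12\sum_eR_e^{-1}Y_e(t)\,v_e^\top X'v_e\ \ge\ \frac12\tr(LX')=\sum_{e=(i,j)}\alpha_e\big(1-X'_{[i][j]}\big),
\]
by \eqref{e:psd} and $X'\succeq0$. The left side is at most $\frac12\min_e\alpha_e$, and each term on the right is nonnegative. So $X'_{[i][j]}\ge1/2$ on every edge of $E(S)$. It follows that $\sigma=\pm\sigma^*$, which completes the induction. \qed

\section{Proof of Theorem \ref{t:conv}}

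We prove impossibility for multigraphs with at most $h$ edges between any two nodes, where $h$ may depend on $n$. We assume C1--C3 and one of
\begin{itemize}
\item[(A)] $I^*\le(1-\epsilon)\tau$;
\item[(B)] $I\le(1-\epsilon)\tau$, $\ \tau$ is bounded, and $h\log n=o(\kappa^2\tau)$.
\end{itemize}
Case (a) is (A). Case (b) implies (B) with $h=2$, by \eqref{e:basic} and C2. In case (c), regard each stream as the superposition of $k=\lceil\tau\rceil$ independent Poisson streams with intensities $\lambda_\pm/k$, and reveal these separately. This replaces each edge by $k$ parallel edges. It multiplies $\kappa$ and $h$ by $k$, and divides $\tau$ and $\psi$ by $k$. Conditions C1--C3 are preserved, and (B) holds.

\medskip\noindent\textbf{Step 1: a change of measure.}
Give the estimator additional independent observations $G_e\sim\mathcal N(gz_e,1)$, where $g^2=\epsilon\tau/8$. This can only help. Let $\mathsf P_e$ be the law of $(N_e,G_e)$ given $z$. The log likelihood ratio in favour of the wrong value of $z_e$ is
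\[
W_e=-z_e\{\ell_e(T)+2gG_e\}.
\]
Under the uniform prior, maximum likelihood has the largest probability of exact recovery. It therefore suffices to show that, with probability tending to one, some cut $C$ has $W(C)>0$.

In case (A), let $s\in(0,1)$ minimise $\psi$. In case (B), let $s=1/2$. Put $\beta=\psi'(s)$, which is zero in case (A). Let $\mathsf Q_e$ be the law under which $N_e\sim P_s$ and $G_e\sim\mathcal N(-gz_e,1)$ independently. Then
\[
\rho_e:=\log\frac{d\mathsf Q_e}{d\mathsf P_e}=(s-\mathbf 1\{z_e=1\})\,\ell_e(T)-\psi(s)-2gz_eG_e .
\]
In both cases $I\le-\psi(s)\le(1-\epsilon)\tau$. Direct calculation and C3 give
\begin{equation}\label{e:mom}
\E_{\mathsf Q}W_e=\frac{\epsilon\tau}4-z_e\beta,\qquad
\E_{\mathsf Q}\rho_e\le\Big(1-\frac{3\epsilon}4\Big)\tau-\frac{z_e\beta}2,\qquad
\Var_{\mathsf Q}W_e,\ \Var_{\mathsf Q}\rho_e\le(M+1)\tau .
\end{equation}
Set $u=(1-\epsilon/2)\tau$. By passing to subsequences, we may assume that $\tau\to\infty$ or that $\tau$ is bounded.

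Suppose first that $\tau\to\infty$, so that we are in case (A). By \eqref{e:mom} and Chebyshev's inequality, the event $\{W_e>0,\ \rho_e\le(1-5\epsilon/8)\tau\}$ has $\mathsf Q_e$-probability tending to one. For large $n$, it follows that
\[
\mathsf P_e(W_e>0)\ge\tfrac12e^{-(1-5\epsilon/8)\tau}\ge e^{-u}.
\]
Given $z$, the set $\{e:W_e>0\}$ therefore stochastically dominates the set of edges closed at time $u$. By Lemma~\ref{l:conc}, it contains a cut with probability tending to one, as required.

From now on $\tau$ is bounded. Since $\psi'$ has a zero, C3 gives $|\psi'|\le MI$ on $(0,1)$. In particular $|\beta|\le M\tau$. The second moment of $\ell$ is at most $MI+M^2I^2$ under every $P_s$, and by Fatou's lemma also under $P_\pm$. So there is a constant $c_1$ with
\begin{equation}\label{e:second}
\E_{\mathsf P}W_e^2\le c_1\tau,\qquad\E_{\mathsf Q}W_e^2\le c_1\tau .
\end{equation}

\noindent\textbf{Step 2: a distribution on cuts with small overlaps.}
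Let $r_0=32\log n/(\epsilon\tau)$. Suppose that the open graph is disconnected at time $u$ and that every closed cut has more than $r_0$ edges. Apply \eqref{e:basic} after contracting the components. The remaining connection time has conditional mean at most $\epsilon\tau/16$, so it exceeds $\epsilon\tau/4$ with probability at most $1/4$. But $\PP(U_1>u+\epsilon\tau/4)\to1$ by Lemma~\ref{l:conc}. Hence, with probability at least $3/4-o(1)$, some cut with at most $r_0$ edges is closed at time $u$.

Consider the scales $r=2^i\kappa<2r_0$, with $i\ge0$. The sum of $1/(\tau r)$ over these scales is at most $2/(\kappa\tau)=o(1)$. So there is a scale $r$ for which the family
\[
\F=\{\text{cuts }C:\ r/2<|C|\le r\}
\]
has a closed member at time $u$ with probability at least $1/(\tau r)$. Put
\[
\Lambda=\tau r,\qquad d=28r/\kappa .
\]
By C2, $\Lambda\to\infty$ and $d=o(\Lambda)$. By Lemma~\ref{l:vc}, $\F$ has VC dimension at most $d$. By Lemma~\ref{l:Z}, $|\F|\le e^{2\tau r}Z(2\tau)\le e^{2\Lambda}$.

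Order $\F$ arbitrarily. Let $\nu$ be the law of its first member that is closed at time $u$, conditional on there being one. This law does not depend on the labels or the data. If $C'$ is closed then so is $C\cap C'$. Apply Lemma~\ref{l:trace} to $\{C\cap C':C'\in\F\}$ with $\theta=d/\Lambda$. For every $C\in\F$, we obtain
\begin{equation}\label{e:spread}
\sum_{C'\in\F}\nu(C')e^{u|C\cap C'|}\le\Lambda\,(\Lambda/d)^d\,e^{2d}=e^{o(\Lambda)} .
\end{equation}

\noindent\textbf{Step 3: balance of the labels.}
For $C\in\F$ define
\[
D_z(C)=\max_{C'\in\F}\Big|\sum_{e\in C\cap C'}z_e\Big| .
\]
Assume (B) and fix $0<\eta<1$. By F1, the sets $C\cap C'$ have a net of Hamming radius $\eta r$ and size at most $e^{c_\eta d}$, where $c_\eta\ge2$ depends only on $\eta$. For fixed $F\subset C$, the sum $\sum_{e\in F}z_e$ is a polynomial of degree two in $z$ with second moment at most $hr$. Applying F2 with $p=c_\eta d$ gives
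\[
\E D_z(C)\le\eta r+3c_\eta d\sqrt{hr}.
\]
Now $d\sqrt{hr}/r=28\sqrt{hr}/\kappa$, and $hr/\kappa^2\le64h\log n/(\epsilon\kappa^2\tau)\to0$. Since $\eta$ is arbitrary, $\E D_z(C)=o(r)$ uniformly in $C$.

By Markov's inequality, there is a sequence $\eta_n\to0$ with the following property. With probability tending to one over $z$, the family
\[
\F_z=\{C\in\F:\ |\beta|D_z(C)\le\eta_n\Lambda\}
\]
satisfies $\nu(\F_z)\ge1/2$. In case (A) this holds for all $z$, because $\beta=0$. Fix such a $z$ for the rest of the proof. All estimates below are uniform in $z$.

\medskip\noindent\textbf{Step 4: a truncated second moment.}
This step is in the spirit of the proof of the spread lemma by \citet{mnsz}. Fix a constant $B$ with $B\ge64c_1/\epsilon$ and $B^2>c_1\sup_n\tau$. Let $\widetilde W_e=W_e$ if $|W_e|\le B$, and $\widetilde W_e=-B$ otherwise. Then $|\widetilde W_e|\le|W_e|$ and $|\widetilde W_e-W_e|\le2W_e^2/B$. For $C\in\F_z$, \eqref{e:mom} and \eqref{e:second} give
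\[
\E_{\mathsf Q}\widetilde W(C)\ge\frac{\epsilon\Lambda}8-\eta_n\Lambda-\frac{2c_1\Lambda}B\ge\Big(\frac{3\epsilon}{32}-\eta_n\Big)\Lambda,
\qquad\Var_{\mathsf Q}\widetilde W(C)\le c_1\Lambda .
\]
They also give $\E_{\mathsf Q}\rho(C\cap C')\le u|C\cap C'|+\eta_n\Lambda$ for every $C'\in\F$. By F1,
\[
\E_{\mathsf Q}\max_{C'\in\F}\big|\rho(C\cap C')-\E_{\mathsf Q}\rho(C\cap C')\big|\le c_0\sqrt{d(M+1)\Lambda}=o(\Lambda).
\]
Hence there is a sequence $\eta'_n\to0$ such that, for large $n$, the event
\[
\mathcal E_C=\Big\{\widetilde W(C)\ge\frac{\epsilon\Lambda}{16}\Big\}\cap
\Big\{\rho(C\cap C')\le u|C\cap C'|+\eta'_n\Lambda\ \text{ for all }C'\in\F\Big\}
\]
has $\mathsf Q$-probability at least $1/2$. This event involves only the edges of $C$. Define
\[
H=\sum_{C\in\F_z}\nu(C)\,e^{\rho(C)}\mathbf 1_{\mathcal E_C}.
\]
Changing measure on each $C$ gives $\E_{\mathsf P}H\ge1/4$. For the second moment, note that $\rho(C)+\rho(C')=\rho(C\cup C')+\rho(C\cap C')$ and that $\E_{\mathsf P}e^{\rho(C\cup C')}=1$. The definition of $\mathcal E_C$ and \eqref{e:spread} therefore give
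\[
\E_{\mathsf P}H^2\le e^{\eta'_n\Lambda}\sum_{C,C'\in\F}\nu(C)\nu(C')e^{u|C\cap C'|}\le e^{o(\Lambda)} .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:small}
\math	sf P\Big\{\max_{C\in\F}\widetilde W(C)\ge\frac{\epsilon\Lambda}{16}\Big\}\ge\mathsf P(H>0)\ge e^{-o(\Lambda)} .
\end{equation}

\noindent\textbf{Step 5: from subexponential probability to high probability.}
Generate the $W_e$ under $\mathsf P$ in two rounds. First draw $W^\circ_e$ from the law of $W_e$ given $|W_e|\le B$. Then, independently and with probability $\mathsf P_e(|W_e|>B)$, replace it by a fresh draw from the law of $W_e$ given $|W_e|>B$. In this coupling $W^\circ_e\ge\widetilde W_e$. So \eqref{e:small} also holds for
\[
\Xi=\max_{C\in\F}W^\circ(C).
\]
We have $\E(W_e^\circ)^2\le c_1\tau$, and $e^y\le1+2y$ on $[0,1]$. By Jensen's inequality and $|\F|\le e^{2\Lambda}$,
\[
\E\max_{C\in\F}\sum_{e\in C}(W^\circ_e)^2
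\le B^2\log\sum_{C\in\F}\prod_{e\in C}\E e^{(W^\circ_e/B)^2}\le2(B^2+c_1)\Lambda .
\]
Fact F3 now gives
\[
\mathsf P\big(|\Xi-\E\Xi|\ge\epsilon\Lambda/64\big)\le c_0e^{-c_2\Lambda},
\]
with $c_2>0$ not depending on $n$. Comparing with \eqref{e:small} forces $\E\Xi\ge3\epsilon\Lambda/64$ for large $n$. The same inequality then shows that $\Xi\ge\epsilon\Lambda/32$ with probability tending to one.

Let $C^*$ be the first cut that attains $\Xi$. It is independent of the second round, so
\[
\E\big|W(C^*)-W^\circ(C^*)\big|\le r\max_e\E_{\mathsf P}\big[(B+|W_e|)\mathbf 1\{|W_e|>B\}\big]\le\frac{2c_1\Lambda}B .
\]
By Markov's inequality,
\[
\limsup_{n\to\infty}\ \mathsf P\{W(C)\le0\text{ for every cut }C\}\le\frac{64c_1}{\epsilon B}.
\]
The left side does not depend on $B$. Letting $B\to\infty$ and averaging over $z$ completes the proof. \qed

\end{document}
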